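\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\newcommand{\E}{\mathbb{E}}

\title{Accelerating Stochastic Gradient Descent without Momentum\\ under a Strong Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the stochastic gradient method, without momentum or averaging, applied to a smooth convex average $f$ of differentiable functions with $\|f_i'\|\le B\|f'\|$. \citet{slr} showed that a constant step size gives an $O(1/k)$ rate. We show that for every $B$ a predetermined sequence of step sizes gives an $O(1/k^p)$ rate with $p>1$, and that the best possible exponent is $1+\Theta(1/B)$. If batch sizes are scheduled too, the method attains the $O(1/k^{1.271\ldots})$ silver rate of deterministic gradient descent with an average of $O(B^2\log^5k)$ sampled gradients per iteration. For strongly convex $f$, both schedules give a sublinear dependence on the condition number.
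\end{abstract}

\section{Constant vs.\ Long Step Sizes}

Our problem is
\[
\min_{x\in\mathbb{R}^P} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\]
where $f$ is convex, has an $L$-Lipschitz gradient $f'$, and has a minimizer $x^*$. The terms $f_i$ only need to be differentiable. We write $f^*=f(x^*)$ and let $R$ be the distance from the starting point to $x^*$. If $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

The methods of interest have the form
\begin{equation}
\label{eq:sgd}
x_{k+1}=x_k-\alpha_kg_k,
\end{equation}
with step sizes $\alpha_k\ge0$ chosen in advance. The \emph{deterministic} method takes $g_k=f'(x_k)$. The \emph{stochastic} method takes $g_k=f_i'(x_k)$, with a fresh uniformly random $i$ on each iteration.

With a constant step size, the deterministic method has error $O(1/k)$, and in the strongly convex case it halves the error in $O(\kappa)$ iterations~\citep[\S2.1.5]{nesterov}. Occasional very long steps improve these rates~\citep{ap1,ap2,gsw1}. Let $\varrho=1+\sqrt2$. The \emph{silver} step sizes of Altschuler and Parrilo give, when $k+1$ is a power of two,
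\[
f(x_k)-f^*=O(1/k^{\log_2\varrho}),\qquad \log_2\varrho=1.271\ldots,
\]
and they reduce $\kappa$ to $\kappa^{0.786\ldots}$. \citet{anytime} obtain a smaller improvement that holds on every iteration.

These analyses rely on cancellations between exact gradients. A long step magnifies any error in the gradient, so it is unclear whether the stochastic method can use such steps at all. This note shows that under a strong growth condition it can, at every noise level, and determines the order of the improvement in the exponent.

\section{Strong Growth and Acceleration}

Following~\citet{solodov}, \citet{tseng} and~\citet{slr}, we assume that for some $B\ge1$ and all $x$,
\begin{equation}
\label{eq:sgc}
\max_i\|f_i'(x)\|\le B\|f'(x)\|.
\end{equation}
Our counterexamples satisfy~\eqref{eq:sgc}. Our convergence proofs only use its consequence
\begin{equation}
\label{eq:mom}
\E_k[g_k]=f'(x_k),\qquad \E_k\|g_k\|^2\le B^2\|f'(x_k)\|^2,
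\end{equation}
where $\E_k$ conditions on the iterations before $k$. They therefore also cover unbiased gradient compression and randomized coordinate descent, for which $B^2=P$.

With the step size $1/(LB^2)$, \citet{slr} obtain an $O(1/k)$ error and a halving time of $O(B^2\kappa)$. \citet[Theorems~1 and~2]{vbs} obtain $O(1/k^2)$ and $O(B^2\sqrt\kappa)$ by adding momentum. Those rates are faster than any in this note, but they concern a different iteration. Long steps in~\eqref{eq:sgd} have been studied under an additive variance bound by~\citet{bai}; see also~\citet{nearopt} for convex objectives. Additive noise of a fixed size does not allow step sizes to improve the classical asymptotic orders. \citet{vg} report that long-step methods are fragile under deterministic relative errors. To our knowledge, no polynomial improvement on $1/k$ or $\kappa$ was known for~\eqref{eq:sgd} under~\eqref{eq:sgc}, for any $B>1$.

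We prove four results.

\paragraph{Acceleration at every noise level.} There is a sequence of step sizes, depending only on $L$ and $B$, such that on every iteration $k\ge1$,
\begin{equation}
\label{eq:main}
\E[f(x_k)]-f^*\le CLR^2\left(\frac{B^2}{k}\right)^{p},\qquad p=1+\frac1{1250B},
\end{equation}
where $C$ is an absolute constant. For strongly convex $f$, a periodic sequence halves the expected error every $O(B^2\kappa^{1/p})$ iterations (Sections~\ref{sec:flow}--\ref{sec:sc}).

\paragraph{The order $1/B$ is optimal.} For $B>1$, no sequence of step sizes achieves either guarantee with an exponent larger than
\begin{equation}
\label{eq:pbar}
\bar p=1+\frac2\pi\arcsin\frac1B\le1+\frac1B
\end{equation}
(Section~\ref{sec:lower}). In particular, for $B\ge5/2$ the single-sample method cannot match the silver rate.

\paragraph{Scheduled batches recover the silver rate.} Allow $g_k$ to be an average of $b_k$ independent sampled gradients. For every $n=2^J\ge2$ there are predetermined step sizes and batch sizes such that the point $x$ reached after $n-1$ iterations satisfies
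\begin{equation}
\label{eq:batchmain}
\E[f(x)]-f^*\le\frac{LR^2}{n^{\log_2\varrho}},\qquad\text{while}\qquad\sum_kb_k\le10^4B^2\,n(\log_2n)^5
\end{equation}
(Section~\ref{sec:batch}).

\paragraph{The silver steps cannot be used unchanged.} For every $B>1$, their worst-case error with single samples grows exponentially in the number of iterations (Section~\ref{sec:div}).

\medskip
The constants in our upper bounds are too large for these schedules to be practical as stated. We also leave open the exact single-sample exponent between $p$ and $\bar p$. In the proofs we take $L=1$, which amounts to dividing $f$ by $L$ and multiplying the step sizes by $L$.

\section{Error Relative to the Gradient Flow}
\label{sec:flow}

Let $\Phi_t(x)$ be the solution at time $t$ of $\dot y=-f'(y)$ with $y(0)=x$. We first recall some standard estimates for this flow~\citep[Chapter~4]{ags}. For any $u$, convexity gives
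\[
\frac{d}{ds}\left[\frac12\|y(s)-u\|^2+s\big(f(y(s))-f(u)\big)\right]\le-s\|f'(y(s))\|^2 .
\]
The flow is non-expansive, so its speed $\|f'(y(s))\|$ is non-increasing. Integrating, we find that $y=\Phi_t(x)$ satisfies
\begin{equation}
\label{eq:evi}
\frac12\|y-u\|^2+t\big(f(y)-f(u)\big)+\frac{t^2}2\|f'(y)\|^2\le\frac12\|x-u\|^2 .
\end{equation}
We also have $t(f(y)-f(u))\ge t\langle f'(u),y-u\rangle\ge-\frac{t^2}2\|f'(u)\|^2-\frac12\|y-u\|^2$. Hence, for $t>0$,
\begin{equation}
\label{eq:reg}
f(y)\le f(u)+\frac{\|x-u\|^2}{2t},\qquad\|f'(y)\|^2\le\|f'(u)\|^2+\frac{\|x-u\|^2}{t^2}.
\end{equation}
The coefficient of $\|f'(u)\|^2$ is exactly one, which will let us apply this bound many times in succession.

We now compare~\eqref{eq:sgd} with the flow. Define
\[
G_k=\E\|f'(x_k)\|^2,\qquad q_k=\alpha_k^2\,\E\|g_k\|^2\le B^2\alpha_k^2G_k .
\]
These are finite, by~\eqref{eq:mom} and induction. Fix an iteration $l$, let $y_l$ be either $x_l$ or $x^*$, and set $y_{k+1}=\Phi_{\alpha_k}(y_k)$ for $k\ge l$. Using~\eqref{eq:evi} with $u=x_k$ gives
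\[
\|x_k-y_{k+1}\|^2\le\|x_k-y_k\|^2+2\alpha_k\big(f(x_k)-f(y_{k+1})\big).
\]
The point $y_{k+1}$ is determined before $g_k$ is drawn, so unbiasedness and convexity give
\[
\E_k\|x_{k+1}-y_{k+1}\|^2\le\|x_k-y_{k+1}\|^2-2\alpha_k\big(f(x_k)-f(y_{k+1})\big)+\alpha_k^2\,\E_k\|g_k\|^2 .
\]
The function values cancel when we add these inequalities. Thus, however long the steps are,
\begin{equation}
\label{eq:track}
\E\|x_k-y_k\|^2\le\E\|x_l-y_l\|^2+\sum_{s=l}^{k-1}q_s .
\end{equation}

\section{Upper Bound on the Last Iterate}

We treat the initial error as a step with index $-1$, and define
\[
q_{-1}=R^2,\qquad d(s,n)=1+\sum_{s<r<n}\alpha_r\quad(-1\le s<n).
\]
We now bound the gradient and the error at $x_n$ by restarting the flow at geometrically spaced times.

Let $D_k=d(k-1,n)$ for $0\le k\le n$. This sequence is non-increasing and $D_n=1$. Set $k_0=n$. As long as $D_0\ge2D_{k_j}$, let $k_{j+1}$ be the largest $k$ with $D_k\ge2D_{k_j}$. Suppose the process stops at $k_J$. We split the indices into the groups $I_j=\{k_{j+1},\dots,k_j-1\}$ for $j<J$ and $I_J=\{-1,\dots,k_J-1\}$. By construction,
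\begin{equation}
\label{eq:group}
d(s,n)<2D_{k_j}\quad\text{for all }s\in I_j .
\end{equation}

Let $z_J=x^*$. For $j<J$, let $z_j$ be the result of running the flow from $x_{k_{j+1}}$ for the time $D_{k_{j+1}}-D_{k_j}$, which is at least $D_{k_{j+1}}/2$. With $Q_j=\sum_{s\in I_j}q_s$, inequality~\eqref{eq:track} gives $\E\|x_{k_j}-z_j\|^2\le Q_j$ for all $j\le J$. Applying~\eqref{eq:reg} with $x=x_{k_{j+1}}$ and $u=z_{j+1}$, we get
\[
\E[f(z_j)]\le\E[f(z_{j+1})]+\frac{Q_{j+1}}{D_{k_{j+1}}},\qquad
\E\|f'(z_j)\|^2\le\E\|f'(z_{j+1})\|^2+\frac{4Q_{j+1}}{D_{k_{j+1}}^2}.
\]
To pass from $z_0$ to $x_n$ we use smoothness, together with $\frac12\|f'(z_0)\|^2\le f(z_0)-f^*$:
\[
f(x_n)-f^*\le2\big(f(z_0)-f^*\big)+\|x_n-z_0\|^2,\qquad\|f'(x_n)\|^2\le2\|f'(z_0)\|^2+2\|x_n-z_0\|^2 .
\]
Summing over $j$ gives $\E[f(x_n)]-f^*\le2\sum_jQ_j/D_{k_j}$ and $G_n\le8\sum_jQ_j/D_{k_j}^2$. By~\eqref{eq:group}, for arbitrary step sizes,
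\begin{equation}
\label{eq:last}
\E[f(x_n)]-f^*\le4\sum_{s=-1}^{n-1}\frac{q_s}{d(s,n)},\qquad G_n\le32\sum_{s=-1}^{n-1}\frac{q_s}{d(s,n)^2}.
\end{equation}
Bounds like the first are familiar from last-iterate analyses~\citep{sz,zg}. The second is our main tool. Together with $q_n\le B^2\alpha_n^2G_n$, it reduces stability to a system of linear inequalities in the $q_s$.

\section{Removing the Short Steps}

Let $m=\lceil40B\rceil$ and $\alpha=1/m^2$. We call an index $s\ge0$ \emph{short} if $\alpha_s=\alpha$ and \emph{long} otherwise. Let $\mathcal L_n$ consist of $-1$ and the long indices below $n$. We now show that the short indices can be dropped from~\eqref{eq:last}:
\begin{equation}
\label{eq:long}
\E[f(x_n)]-f^*\le5\sum_{s\in\mathcal L_n}\frac{q_s}{d(s,n)},\qquad G_n\le40\sum_{s\in\mathcal L_n}\frac{q_s}{d(s,n)^2}.
\end{equation}

If $s<r<n$ and $r$ is short, then $d(s,r)+d(r,n)=d(s,n)+1-\alpha\ge d(s,n)$, so
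\[
\frac1{d(s,r)\,d(r,n)}\le\frac1{d(s,n)}\left(\frac1{d(s,r)}+\frac1{d(r,n)}\right).
\]
Summed over these $r$, each of $\alpha/d(s,r)^2$ and $\alpha/d(r,n)^2$ contributes at most $\sum_{l\ge0}\alpha/(1+l\alpha)^2\le2$. It follows that
\[
\sum_{\substack{s<r<n\\ r\text{ short}}}\frac{\alpha}{d(s,r)^2\,d(r,n)^a}\le\frac8{d(s,n)^a},\qquad a\in\{1,2\}.
\]
Suppose that the gradient bound in~\eqref{eq:long} holds below $n$. Since $B^2\alpha\le1/1600$, each short $r<n$ has $q_r\le\frac\alpha{40}\sum_{s\in\mathcal L_r}q_s/d(s,r)^2$. Exchanging the order of summation gives
\[
\sum_{\substack{r<n\\ r\text{ short}}}\frac{q_r}{d(r,n)^a}\le\frac15\sum_{s\in\mathcal L_n}\frac{q_s}{d(s,n)^a},\qquad a\in\{1,2\}.
\]
Substituting this into~\eqref{eq:last} proves~\eqref{eq:long} at $n$, and hence for all $n$ by induction.

\section{A Tapered Sequence of Step Sizes}

By~\eqref{eq:long}, two long steps interact weakly if enough step length lies between them. We therefore surround each long step by runs of progressively smaller steps.

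We write finite sequences as words, with powers denoting repetition and a bar denoting reversal. The \emph{length} $|W|$ of a word is the sum of its steps. Let $W_0$ consist of $m^2$ short steps. For $j\ge1$ define
\[
U_j=W_{j-1}\,W_{j-2}^{4}\,W_{j-3}^{16}\cdots W_0^{4^{j-1}},\qquad u_j=|U_j|,\qquad W_j=U_j\;\Big(\frac{u_j}m\Big)\;\overline{U_j}.
\]
We call the middle step of $W_j$ a long step of \emph{level} $j$. Our infinite sequence is
\begin{equation}
\label{eq:schedule}
W_0^{24^2}\,W_1^{24^3}\,W_2^{24^4}\cdots,
\end{equation}
and we call $W_J^{24^{J+2}}$ \emph{phase} $J$. Since $u_1=1$ and $u_{j+1}=|W_j|+4u_j$, we have
\[
u_j=\gamma^{j-1},\qquad\gamma=6+1/m .
\]

We first check that long steps are well separated. A step of level $j$ has a copy of $U_j$ or $\overline{U_j}$ on each side. For $1\le i\le j$, the part of that copy nearest to the step is $W_{i-1}^{4^{j-i}}\cdots W_0^{4^{j-1}}$ or its reversal. This part has length $4^{j-i}u_i$ and contains no step of level $i$ or more. So if $s<n$ are long indices with levels $i$ and $j$, in either order, then
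\begin{equation}
\label{eq:sep}
\sum_{s<r<n}\alpha_r\ge4^{|i-j|}u_{\min\{i,j\}} .
\end{equation}

We next compare $T_k:=d(-1,k)=1+\sum_{r<k}\alpha_r$ with $k$. For $J\ge1$ we have $|W_{J-1}|\ge\gamma^J/24$, so phase $J-1$ has length at least $(24\gamma)^J$. Thus every index $k$ in phase $J\ge0$ has $T_k\ge(24\gamma)^J$. Level $j$ does not occur before phase $j$, so
\begin{equation}
\label{eq:late}
T_s\ge144^j\quad\text{if $s$ has level }j .
\end{equation}
The number $n_j$ of steps in $U_j$ satisfies $n_1=m^2$ and $n_{j+1}=6n_j+1$. Hence $W_j$ has at most $m^26^j$ steps, and an index $k$ in phase $J$ has $k\le600m^2144^J$. Finally $24\gamma\ge144^p$, because
\[
\log\left(1+\frac1{6m}\right)\ge\frac1{247B}\ge\frac{\log144}{1250B}.
\]
The total length therefore grows superlinearly:
\begin{equation}
\label{eq:growth}
T_k\ge\max\left\{1,\frac k{600m^2}\right\}^p .
\end{equation}

\section{Stability Property}

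We now prove by induction that, with the step sizes~\eqref{eq:schedule},
\begin{equation}
\label{eq:stab}
q_n\le12^jR^2\,T_n^{-3/2}\quad\text{if $n$ has level }j .
\end{equation}
Let $n$ be any index, and suppose that~\eqref{eq:stab} holds for the long indices below $n$. By~\eqref{eq:sep} and~\eqref{eq:late}, the values $T_s$ at level $i$ are at least $144^i$ and at least $6^{i-1}$ apart. Hence
\begin{equation}
\label{eq:total}
\sum_{s\in\mathcal L_n}q_s\le R^2+R^2\sum_{i\ge1}12^i\left(12^{-3i}+6^{1-i}\int_{144^i}^\infty t^{-3/2}\,dt\right)\le4R^2 .
\end{equation}
Call $s\in\mathcal L_n$ \emph{old} if $d(s,n)\ge T_n/3$ and \emph{recent} otherwise. The index $-1$ is old. A recent index $s$ of level $i$ has $T_s+\alpha_s>2T_n/3$, and $\alpha_s\le T_s/144$ by~\eqref{eq:late}. So $T_s\ge0.66\,T_n$, and
\begin{equation}
\label{eq:recent}
q_s\le2\cdot12^iR^2\,T_n^{-3/2}.
\end{equation}

Now suppose that $n$ has level $j$. By~\eqref{eq:long},
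\begin{equation}
\label{eq:qn}
q_n\le\frac{B^2u_j^2}{m^2}G_n\le\frac1{40}\sum_{s\in\mathcal L_n}\frac{u_j^2\,q_s}{d(s,n)^2}.
\end{equation}
By~\eqref{eq:total}, the old indices contribute at most $36u_j^2R^2/T_n^2$ to the sum. Since $u_j\le12^{j-1}$ and $\sqrt{T_n}\ge12^j$, this is at most $\frac14\cdot12^jR^2T_n^{-3/2}$.

For the recent indices, fix a level $i$ and put $\Delta=4^{|i-j|}u_{\min\{i,j\}}$. By~\eqref{eq:sep},
\[
\sum_{s<n\text{ of level }i}\frac1{d(s,n)^2}\le\sum_{l\ge0}\frac1{(\Delta+lu_i)^2}\le\frac1{\Delta^2}+\frac1{\Delta u_i}.
\]
If $i=j-r$ with $r\ge0$, the right side is at most $2/(4^ru_i^2)$. If $i=j+r$ with $r\ge1$, then $\Delta\le u_i$ and it is at most $2/(16^ru_j^2)$. Using~\eqref{eq:recent} and $\gamma^2/48\le4/5$, the recent indices contribute at most
\[
2\cdot12^jR^2T_n^{-3/2}\left[2\sum_{r\ge0}\left(\frac{\gamma^2}{48}\right)^r+2\sum_{r\ge1}\left(\frac{12}{16}\right)^r\right]\le32\cdot12^jR^2T_n^{-3/2}.
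\]
Since $32+\frac14<40$, inequality~\eqref{eq:qn} gives~\eqref{eq:stab} and completes the induction.

\section{Sublinear $O(1/k^p)$ Convergence for Convex Objectives}

The bounds~\eqref{eq:total} and~\eqref{eq:recent} now hold at every index $n$, long or short. We use them in the first inequality of~\eqref{eq:long}, writing $T=T_n$.

The old indices contribute at most $12R^2/T$ to the sum. A recent index has a level $i$ with $144^i\le T$. There are at most $T$ indices of that level below $n$, so~\eqref{eq:sep} gives
\[
\sum_{s<n\text{ of level }i}\frac1{d(s,n)}\le1+\frac{1+\log T}{u_i}\le1+4\cdot6^{1-i}\,T^{1/4}.
\]
Over these levels, $\sum_i12^i\le2T^{1/2}$ and $\sum_i12^i6^{1-i}\le12T^{1/4}$. By~\eqref{eq:recent}, the recent indices thus contribute at most $100R^2/T$, and we obtain $\E[f(x_n)]-f^*\le560R^2/T_n$.

Using~\eqref{eq:growth} and restoring $L$, the steps~\eqref{eq:schedule} divided by $L$ give, for all $k$,
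\begin{equation}
\label{eq:rate}
\E[f(x_k)]-f^*\le560\,LR^2\,\max\left\{1,\frac{k}{600m^2}\right\}^{-p}.
\end{equation}
Since $m\le41B$, this proves~\eqref{eq:main}.

\section{Linear Convergence for Strongly Convex Objectives}
\label{sec:sc}

If $f$ is $\mu$-strongly convex, we repeat the first
\[
K=\left\lceil600m^2(2240\kappa)^{1/p}\right\rceil=O(B^2\kappa^{1/p})
\]
step sizes periodically. By~\eqref{eq:rate} and strong convexity,
\[
\E[f(x_K)]-f^*\le\frac{\mu R^2}4\le\frac12[f(x_0)-f^*].
\]
Conditioning on the start of each period gives
\[
\E[f(x_{lK})]-f^*\le2^{-l}[f(x_0)-f^*].
\]
By~\eqref{eq:rate}, the iterates within the following period satisfy the same bound multiplied by $1120\kappa$. Thus the rate is linear, and the halving time is $O(B^2\kappa^{1/p})$ in place of $O(B^2\kappa)$.

\section{Lower Bound for All Step Sizes}
\label{sec:lower}

We now show that the exponent cannot exceed~\eqref{eq:pbar}. The argument averages a logarithmic potential over curvatures; related uses of potential theory appear in~\citet{ap3} and~\citet{vasin}. We may assume that $B>1$ is rational, since $\bar p$ is continuous in $B$ and the problem class grows with $B$.

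For $\lambda\in[\mu,1]$, let $f_i(x)=\pm B\lambda x^2/2$ on $\mathbb R$, with the plus sign for a fraction $(1+1/B)/2$ of the terms. Then $f(x)=\lambda x^2/2$, condition~\eqref{eq:sgc} holds, and
\begin{equation}
\label{eq:prod}
\E[f(x_k)]=f(x_0)\exp\sum_{s<k}\ell(B\alpha_s\lambda),\qquad\ell(v)=\log\left(1-\frac{2v}B+v^2\right).
\end{equation}

Put $a=1/\bar p\in(\frac12,1)$ and $z=e^{\mathrm i\pi\bar p/2}$. Then $\operatorname{Re}z=-1/B$, so $\ell(v)=2\operatorname{Re}\log(1+zv)$. We use the classical integral
\[
\int_0^\infty\log(1+zv)\,v^{-1-a}\,dv=\frac{\pi z^a}{a\sin\pi a}\qquad(0<a<1,\ |\arg z|<\pi).
\]
Since $z^a=\mathrm i$, it shows that $\int_0^\infty\ell(v)v^{-1-a}dv=0$. The function $\ell$ is negative on $(0,2/B)$ and positive afterwards, so every tail of this integral is non-negative. In other words, if $X$ has density $at^{-1-a}$ on $[1,\infty)$, then $\E[\ell(vX)]\ge0$ for all $v\ge0$.

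We also have $(1-1/B)(1+v^2)\le e^{\ell(v)}\le1+v^2$ and $\E[\log X]=1/a\le2$. Therefore
\[
\E[\ell(vX)]-\ell(v)\le c_B:=4+\log\frac B{B-1}.
\]
Now draw $\lambda=\min\{1,\mu X\}$. The event $\mu X>1$ has probability $\mu^a$, and conditioned on it $\mu X$ is distributed as $X$. So for every $v\ge0$,
\[
\E[\ell(v\lambda)]=\E[\ell(v\mu X)]-\mu^a\big(\E[\ell(vX)]-\ell(v)\big)\ge-c_B\mu^a .
\]
By~\eqref{eq:prod} and Jensen's inequality, for any step sizes and any $k$ there is a $\lambda\in[\mu,1]$ with
\[
\E[f(x_k)]-f^*\ge\exp\left(-c_B\,k/\kappa^{1/\bar p}\right)[f(x_0)-f^*].
\]
Halving the error thus requires $\Omega(\kappa^{1/\bar p}/c_B)$ iterations. Choosing $\kappa=k^{\bar p}$ gives the bound for convex objectives,
\[
\E[f(x_k)]-f^*\ge\frac{e^{-c_B}LR^2}{2k^{\bar p}}.
\]

The distribution of $\lambda$ does not depend on the step sizes, so these bounds also hold for random step sizes drawn independently of the samples. Identity~\eqref{eq:prod} also holds, with $B^2=P$, for randomized coordinate descent on $\lambda\|x\|^2/2$. For $P\ge2$ the optimal exponent of that method is therefore $1+\Theta(1/\sqrt P)$.

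\section{The Silver Rate with Scheduled Batch Sizes}
\label{sec:batch}

We now prove~\eqref{eq:batchmain}. Controlling the gradient error through the batch size is an idea used by~\citet{fs}. Here we spend samples on the iterations whose errors are amplified most. The recursion below is a stochastic version of the composition arguments of~\citet{ap2}, \citet{zj} and~\citet{gsw2}.

In the last two sections we number the iterates $x_1,\dots,x_n$, where $n=2^J$, and we let $2^{\nu(s)}$ be the largest power of two dividing $s$. We take
\[
\eta=\frac1{2J},\qquad\beta=1+\sqrt{2-\eta},\qquad\theta=\beta-2,\qquad\alpha_s=1+\theta\beta^{\nu(s)}.
\]
Setting $\eta=0$ would give the silver steps. Note that $\beta^2+\eta=2\beta+1$, that $2.2<\beta<\varrho$, and that $\beta^J\ge(\varrho-\eta/2)^J\ge\varrho^J/2$. The errors $e_s=g_s-f'(x_s)$ are martingale differences with $\E\|e_s\|^2\le B^2G_s/b_s$.

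\paragraph{A recursion over dyadic intervals.}
Write $\nabla_s=f'(x_s)$, $y_s=x_s-\nabla_s$ and $\varphi_s=f(x_s)-\frac12\|\nabla_s\|^2$, and let $y_*=x^*$ and $\varphi_*=f^*$. The co-coercivity inequality~\citep[Theorem~2.1.5]{nesterov} becomes
\begin{equation}
\label{eq:coco}
\varphi_t\ge\varphi_s+\langle\nabla_s,y_t-y_s\rangle .
\end{equation}
Split $\{1,\dots,n\}$ recursively into halves. For an interval $I$ of size $2^j$, let $\nabla_I,y_I,\varphi_I,G_I$ be the values at its last index. Give that index the weight $c_s=1$, and give the other indices of $I$ the weights $c_s=\alpha_s$. By induction, the weights sum to $H_I=\beta^j$. Define
\[
v_I=\frac1{H_I}\sum_{s\in I}c_s\nabla_s,\qquad
\epsilon_I=\frac1{H_I^2}\sum_{s\in I}c_s\big[\varphi_I-\varphi_s-\langle\nabla_s,y_I-y_s\rangle\big]\ge0,
\]
and $S_I=\E[\|v_I\|^2-\|\nabla_I\|^2-2\epsilon_I]$, which is zero on singletons. Averaging~\eqref{eq:coco} gives, for every $t$,
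\begin{equation}
\label{eq:avg}
\varphi_t\ge\varphi_I+\langle v_I,y_t-y_I\rangle-H_I\epsilon_I .
\end{equation}

Denote the left and right halves of $I$ by the subscripts $-$ and $+$. Let $H=H_-$ and $w=v_+-\nabla_-$. Let $M_I=H^{-1}\sum_s\alpha_se_s$, summed over the steps that lead from the last index of the left half to the last index of $I$. The iteration gives
\[
z:=\frac{y_--y_+}H=z_0+M_I,\qquad z_0=(1+\theta)\nabla_-+w,\qquad\beta v_I=v_-+z_0 .
\]
Splitting the sum that defines $\epsilon_I$ gives
\[
\beta^2\epsilon_I=\epsilon_-+\epsilon_++(1+\theta)\frac{\varphi_+-\varphi_-}H+\langle v_-+\theta\nabla_-,z\rangle .
\]
By~\eqref{eq:coco} and~\eqref{eq:avg},
\[
-\langle\nabla_-,z\rangle\le\frac{\varphi_+-\varphi_-}H\le\epsilon_+-\langle v_+,z\rangle,
\]
and in particular $\epsilon_+-\langle w,z\rangle\ge0$. We substitute the upper bound and add this non-negative quantity to get
\begin{equation}
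\label{eq:eps}
\beta^2\epsilon_I\le\epsilon_-+(\beta+1)\epsilon_++\langle v_--\nabla_--\beta w,\;z_0+M_I\rangle .
\end{equation}
Expanding, and using $\beta^2+\eta=2\beta+1$, we have the identity
\[
2\langle v_--\nabla_--\beta w,z_0\rangle=\beta^2\|v_I\|^2-\beta^2\|v_+\|^2-\|v_-\|^2+\|\nabla_-\|^2-\eta\|w\|^2 .
\]
The vector $v_--\nabla_-$ is determined before any error in $M_I$ is drawn, so $\E\langle v_--\nabla_-,M_I\rangle=0$. The remaining noise term satisfies $2\beta|\langle w,M_I\rangle|\le\frac\eta2\|w\|^2+\frac{2\beta^2}\eta\|M_I\|^2$. Since $\beta^2\le6$ and $\beta^2-\beta-1=\beta-\eta\ge\frac32$, taking expectations in~\eqref{eq:eps} gives
\[
S_I\ge\beta^{-2}S_-+S_++\frac12\E[\epsilon_+]+\frac\eta{12}\E\|w\|^2-\frac2\eta\E\|M_I\|^2 .
\]

Let $\omega_I=\beta^{-2l}$, where $l$ counts the left turns on the path from the root interval to $I$. Set $M_I=0$ on singletons and define
\[
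\hat S_I=S_I+\frac2\eta\sum_{I'\subseteq I}\frac{\omega_{I'}}{\omega_I}\E\|M_{I'}\|^2 .
\]
Then
\begin{equation}
\label{eq:slack}
\hat S_I\ge\beta^{-2}\hat S_-+\hat S_++\frac12\E[\epsilon_+]+\frac\eta{12}\E\|w\|^2 .
\end{equation}
So every $\hat S_I$ is non-negative. Moreover, the sum of $\omega_I\hat S_I$ over any one depth is at most the root value $\hat S$.

\paragraph{Bounding the intermediate gradients.}
By~\eqref{eq:slack}, $\E\|v_+\|^2=G_I+2\E[\epsilon_+]+S_+\le G_I+4\hat S_I$ and $\E\|w\|^2\le12\hat S_I/\eta$. Since $\nabla_-=v_+-w$,
\[
G_-\le(1+\eta)\left(\E\|v_+\|^2+\frac1\eta\E\|w\|^2\right)\le(1+\eta)\left(G_I+52J^2\hat S_I\right),
\]
while $G_+=G_I$. Each $s<n$ is the last index of the left half of a unique interval $I(s)$. Following the path from $I(s)$ to the root, and using $(1+\eta)^J\le2$, we get
\begin{equation}
\label{eq:Gs}
G_s\le2G_n+104J^2\sum_{I\supseteq I(s)}\hat S_I .
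\end{equation}

\paragraph{Choosing the batch sizes.}
Write $\omega_s=\omega_{I(s)}$ and $\delta=1/(1400J^4)$, and define
\[
Z_I=\sum_{s:\,I(s)\subseteq I}\sqrt{\omega_s/\omega_I},\qquad
b_s=\Bigg\lceil\frac{B^2}\delta\sum_{I\supseteq I(s)}Z_I\sqrt{\omega_s/\omega_I}\Bigg\rceil .
\]
For $I$ of size $2^j$ we have $Z_I=\sum_{i=0}^{j-1}(1+1/\beta)^i\le\beta(1+1/\beta)^j$. Since $(1+1/\beta)^2=2+\eta/\beta^2$, this gives $Z_I^2\le7\cdot2^j$. The total number of sampled gradients is therefore
\[
\sum_sb_s\le n+\frac{B^2}\delta\sum_IZ_I^2\le10^4B^2J^5n .
\]
The overhead is only logarithmic because of the identity $1+1/\varrho=\sqrt2$.

This choice also ensures that $\sum_{s:\,I(s)\subseteq I}\omega_sB^2/b_s\le\delta\omega_I$ for every $I$. Combining this with~\eqref{eq:Gs},
\begin{equation}
\label{eq:V}
V:=\sum_s\omega_s\E\|e_s\|^2\le\delta\Big(2G_n+104J^2\sum_I\omega_I\hat S_I\Big)\le\delta\big(2G_n+104J^3\hat S\big).
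\end{equation}

\paragraph{The final bound.}
Suppose that $e_s$ occurs in $M_I$, and that the path from $I$ to $I(s)$ has $r$ right turns. Since $\alpha_s^2\le2\beta^{2\nu(s)}$, the coefficient of $\E\|e_s\|^2$ in $\omega_I\E\|M_I\|^2$ is at most $2\omega_s\beta^{-2r}$. The path is either empty or begins with a right turn, so for a fixed $s$ different intervals $I$ give different values of $r$. Hence $\sum_I\omega_I\E\|M_I\|^2\le3V$, and at the root $S\ge\hat S-12JV$.

Now let $H=\beta^J$, $v$ and $\epsilon$ be the root quantities, and let $M=\sum_{s<n}\alpha_se_s$. The same bound on $\alpha_s$ gives $\E\|M\|^2\le H^2V$. We use~\eqref{eq:avg} with $t=*$ and $y_n=x_1-Hv-M$:
\begin{align*}
\E[\varphi_n]-f^*&\le\E\big[\langle v,x_1-x^*-M\rangle-H\|v\|^2+H\epsilon\big]\\
&=\E\Big[\langle v,x_1-x^*-M\rangle-\frac H2\|v\|^2\Big]-\frac H2(G_n+S)\\
&\le\frac{R^2+\E\|M\|^2}{2H}-\frac H2(G_n+S)\\
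&\le\frac{R^2}{2H}-\frac H2\big(G_n+\hat S-13JV\big).
\end{align*}
By~\eqref{eq:V}, $13JV\le G_n/2+\hat S$. Since $H\ge2$ and $\E[f(x_n)]=\E[\varphi_n]+G_n/2$, we conclude that
\[
\E[f(x_n)]-f^*\le\frac{R^2}{2\beta^J}\le\frac{R^2}{n^{\log_2\varrho}},
\]
which proves~\eqref{eq:batchmain}. For strongly convex $f$, we repeat this schedule with the smallest $n=2^J$ satisfying $n^{\log_2\varrho}\ge4\kappa$. Each repetition halves the expected error and uses $O(B^2\kappa^{0.787})$ sampled gradients.

\section{Divergence of the Unmodified Silver Steps}
\label{sec:div}

Finally, consider single samples with the silver steps $\alpha_s=1+\varrho^{\nu(s)-1}$, whose first $2^j-1$ terms sum to $\varrho^j-1$. Fix $B>1$ and let $\sigma=\min\{1,(B-1)/4\}$. For an orthonormal basis $\mathbf u_0,\dots,\mathbf u_{n-1}$, take
\[
f(x)=\frac12\sum_{s=0}^{n-1}\lambda_s\langle\mathbf u_s,x\rangle^2,\qquad\lambda_0=\frac1{2\varrho^{J}},\qquad\lambda_s=\frac1{2\varrho^{\nu(s)}}\quad(s\ge1).
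\]
Start at $x_1=\mathbf u_0$, and let $g_s=f'(x_s)\pm\sigma\|f'(x_s)\|\mathbf u_s$ with independent random signs.

These gradients come from a problem with $N=2$. Only finitely many points $z$ can be visited. Their $\mathbf u_0$-coordinate is positive and strictly decreasing in $s$, so each $z$ has $f'(z)\ne0$ and determines its iteration $s$. Around the points with $s<n$, choose disjoint balls of radius $r$ on which $\|f'\|\ge\|f'(z)\|/2$. On the ball around $z$ define
\[
h(x)=\sigma\|f'(z)\|\,\langle\mathbf u_s,x-z\rangle\left(1-\|x-z\|^2/r^2\right)^2,
\]
and set $h=0$ outside the balls. Then $h'(z)=\sigma\|f'(z)\|\mathbf u_s$, and $\|h'\|\le4\sigma\|f'\|$ everywhere. So the terms $f\pm h$ satisfy~\eqref{eq:sgc} and generate the $g_s$.

The signs do not affect $G_t=\|f'(x_t)\|^2$. Step $s$ gives coordinate $s$ the magnitude $\alpha_s\sigma\sqrt{G_s}$. For $s<t\le s+2^{\nu(s)}$, the steps between $s$ and $t$ sum to less than $1/(2\lambda_s)$, so this coordinate keeps at least half of its magnitude at $x_t$. Similarly, coordinate $0$ stays above $1/2$. Using $\alpha_s\lambda_s\ge1/(2\varrho)$, we get
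\[
G_t\ge\frac{\lambda_0^2}4+c\sum_{s\ge1:\ s<t\le s+2^{\nu(s)}}G_s,\qquad c=\frac{\sigma^2}{16\varrho^2}.
\]

Let $A_t$ solve this recursion with equality and with $1$ in place of $\lambda_0^2/4$. For $2^j<t\le2^{j+1}$, the only index $s\le2^j$ in the sum is $2^j$, and the remaining indices follow the same pattern as for $t-2^j$. Hence $A_t=(1+cA_{2^j})A_{t-2^j}$, and in particular
\[
A_{2^{j+1}}=(1+cA_{2^j})A_{2^j},\qquad A_1=1 .
\]
So $cA_{2^j}$ reaches $2$ at some $j_0$ that depends only on $B$, and is at least squared at each later $j$. Since $\lambda_0^2\ge1/(4n^3)$, for $J\ge j_0$ every sample path satisfies
\[
f(x_n)-f^*\ge\frac{G_n}2\ge\frac{2^{\,n/2^{j_0}}}{32\,n^3}.
\]

\end{document}
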